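# Sharp Stepsize Thresholds for Second-Order Momentum under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order momentum corrects a gradient average with one Hessian-vector product per step. Combined with a Linear Minimization Oracle (LMO), it attains the $\mathcal O(1/K^{1/3})$ rate under $(L_0,L_1)$-smoothness. However, the known theorems tie the stepsize $\eta$ to the momentum weight $\alpha$ through $\eta\lesssim\alpha/L_1$, while a variance count suggests that $\eta\lesssim\sqrt\alpha/L_1$ should suffice. We show that neither is the true limit. When the Hessian is evaluated at a random point of the step, the Euclidean threshold is $\eta\asymp\alpha^{2/3}/L_1$. Below it, the method converges, and $L_1$ disappears from the leading term of the rate. Above it, the gradient norm can grow exponentially on every sample path, even with exact gradients and Hessians. We also find the thresholds for the endpoint variant and under relaxed Hessian smoothness. Consequently, with constant parameters, $L_1$ contributes exactly $\Theta(\Delta L_1\sigma_g^{4/3}\epsilon^{-7/3})$ to the complexity of the random-point variant. Shortening the step when the momentum is large reduces this to $\mathcal O(\Delta L_1\sigma_g\epsilon^{-2})$.

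## 1 Introduction

Normalized momentum, sign momentum and Muon all take a step of prescribed length in a direction chosen by an LMO (Pethick et al., 2025). Their momentum lags behind the gradient, and their standard guarantee is $\mathcal O(1/K^{1/4})$. Second-order momentum removes the lag with a Hessian-vector product and reaches $\mathcal O(1/K^{1/3})$.

Training losses are often modeled by relaxed smoothness, which allows curvature up to $L_0+L_1\|\nabla f\|$ (J. Zhang et al., 2020). In the measurements of Riabinin et al. (2025), $L_0$ is close to zero, so the dependence on $L_1$ matters.

Khirirat et al. (2025) analyze two second-order variants in this setting. Variant 1 evaluates the Hessian at a uniformly random point of the last step. Variant 2 evaluates it at the endpoint and assumes $(M_0,M_1)$-smoothness of the Hessian. Both theorems impose $\eta\lesssim\alpha/L_1$. Since $\alpha$ must be small to average out the noise, this is far more restrictive than the condition $\eta\lesssim1/L_1$ for normalized gradient descent. We therefore ask:

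> *How large can the stepsize of second-order momentum be, and what goes wrong beyond that size?*

## 2 Contributions

Let $a=\eta L_1$ and $\kappa=\min\{\eta L_1,\eta^2M_1\}$, with $M_1=\infty$ if no Hessian smoothness is assumed.

First, we prove convergence in an arbitrary norm under weaker stepsize conditions (Theorem 1). In the Euclidean norm, they are $\alpha\gtrsim\kappa\sqrt a$ for Variant 1 and $\alpha\gtrsim\kappa$ for Variant 2.

Second, we prove that both conditions are necessary up to absolute constants, assuming $M_1\ge L_1^2$ for Variant 1 (Theorem 2). This is the main result. Randomizing the evaluation point thus lowers the smallest stable $\alpha$ by exactly the factor $\sqrt{\eta L_1}$.

Third, we determine the complexity of Variant 1 over all constant tunings with $\eta\le1/L_1$ (Theorem 3). We then show that a damped step beats all of them (Theorem 4).

| Method | Hessian smoothness | Largest $\eta L_1$ in the theorems of Khirirat et al. | Sharp threshold for $\eta L_1$ (**new**) |
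|---|---|---|---|
| Variant 1 | none | $\alpha$ | $\alpha^{2/3}$ |
| Variant 1 | $M_1=L_1^2$ | $\alpha$ | $\alpha^{2/5}$ |
| Variant 2 | none | not covered | $\alpha$ |
| Variant 2 | $M_1=L_1^2$ | $\alpha$ | $\alpha^{1/2}$ |

*Table 1: Admissible stepsizes in the Euclidean norm, up to absolute constants.*

## 3 Related Works

**Second-order momentum.** Arjevani et al. (2020) established the $\epsilon^{-3}$ complexity with stochastic Hessian-vector products. Variant 1 originates in M. Zhang et al. (2020) and Salehkaleybar et al. (2022), and Variant 2 in Tran and Cutkosky (2022). The closest work is Khirirat et al. (2025), whose descent inequality and error decomposition we reuse. For Variant 2, the sufficiency of $\eta^2M_1\lesssim\alpha$ can be read off their proof, although their theorem uses a smaller stepsize. Chayti and Fakhouri (2026) randomize the step length instead of the evaluation point. Their analysis also needs $\eta\lesssim\alpha$ when $L_1>0$.

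**Relaxed smoothness.** Chen et al. (2023) study variance reduction under the symmetric condition used here, and Xie et al. (2024) introduce relaxed Hessian smoothness. Hübler et al. (2024) study the cost of not knowing $L_1$ for Polyak momentum. Liang and Luo (2026) give lower bounds for stochastic first-order oracles. Reisizadeh et al. (2023) run SPIDER with steps whose length is inversely proportional to a large gradient estimate. Theorem 4 transfers their rule to single-sample second-order momentum, and Theorem 3 shows that constant steps cannot match it.

## 4 Problem Formulation

We minimize $f(x)=\mathrm E_\xi[f_\xi(x)]$ over $\mathbb R^d$, where $f\in C^2$. We fix a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$, and constants such that
$$\underline\rho\|x\|_2\le\|x\|_\star\le\bar\rho\|x\|_2,\qquad \underline\theta\|x\|_2\le\|x\|.$$
We write $\rho=\bar\rho/\underline\rho$. The assumptions are those of Khirirat et al. (2025).

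**Assumption 1.** The estimators $\nabla f_\xi$ and $\nabla^2f_\xi$ are unbiased, and for all $x,w$,
$$\mathrm E\|\nabla f_\xi(x)-\nabla f(x)\|_2^2\le\sigma_g^2,\qquad \mathrm E\|(\nabla^2f_\xi(x)-\nabla^2f(x))w\|_2^2\le\sigma_H^2\|w\|_2^2.$$

**Assumption 2.** $f(x_0)-\inf f\le\Delta$.

**Assumption 3.** $\|\nabla f(x)-\nabla f(y)\|_\star\le(L_0+L_1\sup_{[x,y]}\|\nabla f\|_\star)\|x-y\|$ for all $x,y$.

**Assumption 4.** $\|\nabla^2 f(x)-\nabla^2 f(y)\|_{\rm op}\le(M_0+M_1\sup_{[x,y]}\|\nabla f\|_\star)\|x-y\|$ for all $x,y$.

We take $L_1,M_1>0$. The value $M_1=\infty$ means that Assumption 4 is dropped, and then $M_0/M_1=0$.

### 4.1 LMO-based Methods with Second-order Momentum

Given $\eta>0$, $\alpha\in(0,1]$ and $x_0,m_0$, the method draws a fresh sample $\xi_{k+1}$ at each step and sets
$$
\begin{aligned}
d_k&\in\operatorname*{argmin}_{\|d\|\le\eta}\langle m_k,d\rangle,\qquad x_{k+1}=x_k+d_k,\qquad \hat x_k=x_k+b_kd_k,\\
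m_{k+1}&=(1-\alpha)\big(m_k+\nabla^2f_{\xi_{k+1}}(\hat x_k)d_k\big)+\alpha\nabla f_{\xi_{k+1}}(x_{k+1}).
\end{aligned}\tag{1}
$$
In Variant 1, the $b_k$ are independent and uniform on $[0,1]$. In Variant 2, $b_k=1$. This is Algorithm 1 of Khirirat et al. with the scaling $\beta_k=1-\alpha$ used in their theorems. Throughout,
$$a=\eta L_1,\qquad\kappa=\min\{\eta L_1,\eta^2M_1\},\qquad D=\frac{L_0}{L_1}+\frac{M_0}{M_1},\qquad e_k=m_k-\nabla f(x_k).$$

## 5 Stepsize Thresholds for Second-order Momentum

**Theorem 1 (Convergence).** Let Assumptions 1–4 hold and $a\le1/4$. Define
$$\mathcal E=\frac{2\Delta}{\eta K}+\frac{4\,\mathrm E\|e_0\|_\star}{\alpha K}+2\eta L_0+4\bar\rho\sigma_g\sqrt\alpha+\frac{4\bar\rho\sigma_H\eta}{\underline\theta\sqrt\alpha}.$$

1. If $\alpha\ge800\rho\kappa\sqrt{a+\alpha}$, then Variant 1 satisfies $\frac1K\sum_{k<K}\mathrm E\|\nabla f(x_k)\|_\star\le\mathcal E+32\rho\kappa D/\sqrt\alpha$.
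2. If $\alpha\ge24\kappa$, then Variant 2 satisfies $\frac1K\sum_{k<K}\mathrm E\|\nabla f(x_k)\|_\star\le\mathcal E+12\kappa D/\alpha$.

**Theorem 2 (Divergence).** There is an absolute constant $c_1>0$ with the following property. Consider Variant $i\in\{1,2\}$ in the Euclidean norm, with $a\le1$. If $i=1$, assume $M_1\in[L_1^2,\infty]$. Put
$$\tau_1=\kappa\sqrt a,\qquad\tau_2=\kappa,$$
and suppose $\alpha\le c_1\tau_i$. For every $K$ and $\Delta>0$, there is a $C^\infty$ function satisfying Assumptions 2–4 with $L_0=M_0=0$ on which the method, run with exact derivatives and $m_0=\nabla f(x_0)$, satisfies
$$\mathrm E\|\nabla f(x_k)\|_2\ge\frac{c_1\Delta\tau_i}{\eta}\exp(c_1\tau_ik)\qquad\text{for all }k\le K.$$
If $i=1$ and $\kappa=a$, the bound holds without the expectation, for every sequence $b_k\in[0,1]$.

In the Euclidean norm, the first condition of Theorem 1 follows from $\alpha\ge C\tau_1$, because $\kappa^2\le\tau_1$. Hence the two theorems match. The last sentence of Theorem 2 also shows that, without Hessian smoothness, no rule for choosing $\hat x_k$ on the segment has a better threshold than the uniform one.

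The exponent $2/3$ has a simple intuition. Suppose that the iterates descend a cliff of slope $G$ and width $1/L_1$. They lose height $G/L_1$ and collect $1/a$ independent errors of size $aG$, for a total error of $\sqrt aG$. This error persists over a distance $\eta/\alpha$ and can push the iterates up a ramp of slope about $\sqrt aG$. The height regained is $a^{3/2}/\alpha$ times the height lost. If this ratio is large, the next cliff can be taller, and the cycle amplifies itself.

Now take the Euclidean norm, $M_1=\infty$ and $\epsilon\le\sigma_g$, so that $\kappa D=\eta L_0$. Call a run *successful* if an iterate drawn uniformly from $x_0,\dots,x_{K-1}$ has gradient norm at most $\epsilon$ with probability at least $3/4$. Choose
$$\alpha\asymp(\epsilon/\sigma_g)^2,\qquad\eta\asymp\min\{\alpha^{2/3}/L_1,\ \epsilon\sqrt\alpha/(L_0+\sigma_H)\},$$
and let $m_0$ average $\lceil1/\alpha\rceil$ stochastic gradients. By Theorem 1 and Markov's inequality, Variant 1 is successful with
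$$\mathcal O\left(\frac{\Delta(L_0+\sigma_H)\sigma_g}{\epsilon^3}+\frac{\Delta L_1\sigma_g^{4/3}}{\epsilon^{7/3}}+\frac{\sigma_g^2}{\epsilon^2}\right)\tag{2}$$
samples. Under the earlier restriction $\eta\lesssim\alpha/L_1$, the middle term would be $\Delta L_1\sigma_g^2/\epsilon^3$. The next theorem shows that retuning cannot improve it further.

**Theorem 3 (Constant parameters).** There is an absolute constant $c>0$ with the following property. Let $\epsilon\le\sigma_g$ and $\epsilon\sigma_g^2\le c(\Delta L_1)^3$. For every $\eta\le1/L_1$ and $\alpha\in(0,1]$, there is a Euclidean problem satisfying Assumptions 1–3 with $L_0=\sigma_H=0$ on which Variant 1, started from $m_0=\nabla f(x_0)$, satisfies
$$\mathrm P\Big(\|\nabla f(x_k)\|_2>2\epsilon\ \text{ for all }k\le c\,\Delta L_1\sigma_g^{4/3}\epsilon^{-7/3}\Big)\ge\tfrac12.$$

**Extension to damped steps.** The instability comes from crossing cliffs at full speed. Following Reisizadeh et al. (2023), replace the LMO radius in (1) by
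$$\eta_k=\eta\min\{1,\epsilon/\|m_k\|_\star\}.\tag{3}$$

**Theorem 4 (Damped Variant 1).** Let Assumptions 1–3 hold in an arbitrary norm, and let $\epsilon\le\bar\rho\sigma_g$. Put $\bar L=\rho(L_0+L_1\epsilon)+\bar\rho\sigma_H/\underline\theta$ and $\gamma=1/300$. Choose
$$\alpha=\Big(\frac{\gamma\epsilon}{\bar\rho\sigma_g}\Big)^2,\qquad\eta=\frac{\gamma\epsilon\sqrt\alpha}{\bar L},$$
and let $m_0$ average $\lceil1/\alpha\rceil$ stochastic gradients at $x_0$. Then Variant 1 with (3) is successful, in the dual norm, whenever $K\ge8\Delta/(\eta\epsilon)$.

In the Euclidean norm, this replaces the middle term of (2) by $\Delta L_1\sigma_g/\epsilon^2$.

**Extension to unknown $L_1$.** Consider the schedule $\alpha=K^{-2/3}$, $\eta=\hat\eta K^{-2/3}$ in the Euclidean norm, with $M_1=\infty$. Khirirat et al. take $\hat\eta=1/(80L_1)$. By Theorem 1, every $\hat\eta>0$ gives the $\mathcal O(1/K^{1/3})$ rate for Variant 1, with a constant independent of $L_1$, once $K\ge C\max\{1,\hat\eta L_1\}^{9/2}$. Conversely, Theorem 2 applies whenever $(\hat\eta L_1)^{3/2}\le K\le c(\hat\eta L_1)^{9/2}$.

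## 6 Conclusion

Under relaxed smoothness, the integration error of the Hessian correction can drive second-order momentum uphill without any oracle noise. We have located the onset of this instability for both variants, determined its cost, and shown that a damped step avoids it.

The lower bounds concern the method (1) in the Euclidean norm, not all algorithms. The hard instance for Variant 1 has dimension growing with $K$. We have not determined the exact dependence on $\rho$, or the threshold of Variant 1 when $M_1\ll L_1^2$.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
- E. M. Chayti, M. Fakhouri. RanSOM: second-order momentum with randomized scaling for constrained and unconstrained optimization. arXiv:2602.06824, 2026.
- Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. ICML, 2023.
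- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- F. Hübler, J. Yang, X. Li, N. He. Parameter-agnostic optimization under relaxed smoothness. AISTATS, 2024.
- S. Khirirat, A. Sadiev, Y. Demidovich, P. Richtárik. Better LMO-based momentum methods with second-order information. arXiv:2512.13227, 2025.
- Y. Liang, L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.
- T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, V. Cevher. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.
- A. Reisizadeh, H. Li, S. Das, A. Jadbabaie. Variance-reduced clipping for non-convex optimization. arXiv:2303.00883, 2023.
- A. Riabinin, E. Shulgin, K. Gruntkowska, P. Richtárik. Gluon: making Muon & Scion great again! arXiv:2505.13416, 2025.
- S. Salehkaleybar, S. Khorasani, N. Kiyavash, N. He, P. Thiran. Momentum-based policy gradient with second-order information. arXiv:2205.08253, 2022.
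- H. Tran, A. Cutkosky. Better SGD using second-order momentum. NeurIPS, 2022.
- C. Xie, C. Li, C. Zhang, Q. Deng, D. Ge, Y. Ye. Trust region methods for nonconvex stochastic optimization beyond Lipschitz smoothness. AAAI, 2024.
- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. ICLR, 2020.
- M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, A. Karbasi. One sample stochastic Frank–Wolfe. AISTATS, 2020.

## A Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $G_k=\|\nabla f(x_k)\|_\star$ and $H_k=D+G_k$. The history $\mathcal F_k$ determines $m_k$ and $x_{k+1}$, but not $b_k$ or $\xi_{k+1}$. The *integration error* is
$$Z_k=\nabla^2f(\hat x_k)d_k-\int_0^1\nabla^2f(x_k+td_k)d_k\,dt.$$
For Variant 1, $\mathrm E[Z_k\mid\mathcal F_k]=0$. From (1),
$$e_{k+1}=(1-\alpha)(e_k+Z_k+\varepsilon^H_k)+\alpha\varepsilon^g_k,\tag{4}$$
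where $\varepsilon_k^H$ and $\varepsilon^g_k$ are the centered oracle errors in the Hessian-vector product and the gradient.

We fix a $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Gamma'>0$ on $(0,1)$.

## B Useful Lemma from Relaxed Smoothness

**Lemma 1.** Let $a\le1/4$, and let each step $k$ use a radius $\eta_k\le\eta$. Then:

1. $H_t\le e^{a|t-s|}H_s$ for all $s,t$.
2. $\|Z_k\|_\star\le3\eta_k(L_0+L_1G_k)$ and $\|Z_k\|_\star\le3\kappa H_k$.
3. $f(x_{k+1})\le f(x_k)-\eta_k\|m_k\|_\star+\eta_k\|e_k\|_\star+\eta_k^2(L_0+L_1G_k)$.

*Proof.* Assumption 3 gives $\|\nabla^2f\|_{\rm op}\le L_0+L_1\|\nabla f\|_\star$. By Grönwall's inequality, for every $D'\ge L_0/L_1$,
$$D'+\|\nabla f(y)\|_\star\le e^{L_1\|y-x\|}\big(D'+\|\nabla f(x)\|_\star\big).$$
Taking $D'=D$ proves (1). Taking $D'=L_0/L_1$ bounds the Hessian on $[x_k,x_{k+1}]$ by $e^{1/4}(L_0+L_1G_k)$. This proves the first bound in (2), which is at most $3aH_k$. Assumption 4 gives $\|Z_k\|_\star\le e^{1/4}\eta^2M_1H_k$, and the second bound follows. Claim (3) follows from Taylor's formula and $\langle m_k,d_k\rangle=-\eta_k\|m_k\|_\star$. ∎

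## C Proof of Theorem 1

**Step 1) Reducing to the integration error.** Let $\zeta_k=\sum_{t<k}(1-\alpha)^{k-t}Z_t$. Unrolling (4) and using orthogonality of martingale differences gives
$$\mathrm E\|e_k\|_\star\le(1-\alpha)^k\mathrm E\|e_0\|_\star+\bar\rho\sigma_g\sqrt\alpha+\frac{\bar\rho\sigma_H\eta}{\underline\theta\sqrt\alpha}+\mathrm E\|\zeta_k\|_\star.$$
Sum Lemma 1(3), using $\|m_k\|_\star\ge G_k-\|e_k\|_\star$ and $a\le1/4$:
$$\frac34\sum_{k<K}\mathrm EG_k\le\frac{K\mathcal E}2+2\sum_{k<K}\mathrm E\|\zeta_k\|_\star.\tag{5}$$

**Step 2) Treating Variant 2.** By Lemma 1(2),
$$\sum_{k<K}\|\zeta_k\|_\star\le\frac{3\kappa}\alpha\sum_{k<K}H_k\le\frac{3K\kappa D}\alpha+\frac18\sum_{k<K}G_k.$$
Inserting this into (5) proves the second claim.

**Step 3) Splitting time for Variant 1.** Put $n=\lfloor1/\max\{4a,\alpha\}\rfloor$. Then $1\le n\le1/\alpha$ and $1/n\le8(a+\alpha)$. Split $\{0,\dots,K-1\}$ into consecutive intervals of length $n$, the last possibly shorter. On an interval with first index $s$, we have $e^{-1/4}H_s\le H_t\le e^{1/4}H_s$.

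Call the interval *low* if $G_s\le D$, and *high* otherwise. This label is $\mathcal F_s$-measurable. On low intervals, $\|Z_t\|_2\le8\kappa D/\underline\rho$. By orthogonality, they together contribute at most $8\rho\kappa D/\sqrt\alpha$ to each $\mathrm E\|\zeta_k\|_\star$.

**Step 4) Bounding the high intervals.** Let $I$ be a high interval with first index $s$ and length $l$. For $t\in I$,
$$G_t\ge(e^{-1/4}-\tfrac12)H_s\ge H_s/4,\qquad\|Z_t\|_2\le4\kappa H_s/\underline\rho.$$
Hence, for $k>s$,
$$\mathrm E\Big[\Big\|\sum_{t\in I,\,t<k}(1-\alpha)^{k-t}Z_t\Big\|_\star\,\Big|\,\mathcal F_s\Big]\le4\rho\kappa H_s\sqrt l\,(1-\alpha)^{\max\{k-s-l,0\}}.$$
The last factor sums over $s<k<K$ to at most $2/\alpha$ if $l=n$, and to at most $l$ if $l<n$. In both cases, the right side sums to at most $8\rho\kappa lH_s/(\alpha\sqrt n)$.

We have $lH_s\le4\sum_{t\in I}G_t$. The condition on $\alpha$ gives $32\rho\kappa/(\alpha\sqrt n)\le1/8$. Therefore
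$$\sum_{k<K}\mathrm E\|\zeta_k\|_\star\le\frac{8K\rho\kappa D}{\sqrt\alpha}+\frac18\sum_{k<K}\mathrm EG_k.$$
Inserting this into (5) proves the first claim. ∎

## D Proof of Theorem 2

All norms in this appendix are Euclidean. Running (1) on $f(x)=\Delta F(hx/\eta)$ with stepsize $\eta$ is the same, after rescaling, as running it on $F$ with stepsize $h$. We work with $F$, and $e_k,Z_k$ refer to $F$. Since the derivatives are exact, $e_0=0$ and $e_{k+1}=(1-\alpha)(e_k+Z_k)$.

### D.1 Variant 1

We fix a large absolute constant $Q$, and then take $h\le h_0(Q)$ sufficiently small. Until Step 8, the constants $c,C$ do not depend on $Q$. Let $\mu\in[Q^7h,1]$ and
$$\delta=\mu\sqrt h,\qquad R=Q/\delta,\qquad P=Q^2/\delta,\qquad\ell=h/20,\qquad N=\lfloor1/\ell\rfloor-2.$$
Assume $\alpha\le h/P$.

**Step 1) Constructing the function.** Write $x=(s,z,y_0,\dots,y_K)$, with $s,z\in\mathbb R$ and blocks $y_j\in\mathbb R^N$. Start at $x_0=0$. The function has three ingredients.

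*Cliffs.* Define $A$ by $A(0)=0$ and
$$A'(s)=\frac1P+\sum_{j\in\mathbb Z}\operatorname{sech}(s-jP).$$
The sum is at most $Ce^{-\operatorname{dist}(s,P\mathbb Z)}$, and it bounds both $|A''|$ and $|A'''|$. Moreover, $A(s+P)=A(s)+1+\pi$, and $A'\ge0.6$ within distance $1$ of $P\mathbb Z$.

*Ripples.* Let $\chi(t)=\Gamma(t/2)-\Gamma((t-1)/2)$, which vanishes outside $(0,3)$. Put
$$V_j=\mu\ell^2\sum_{i=0}^{N-1}\chi\Big(\frac{s-jP}\ell-i\Big)\sin\frac{y_{j,i}}\ell.$$
This vanishes unless $jP<s<jP+1$, and at most three summands are active at any point. Its first three derivatives have norms at most $C\mu h$, $C\mu$ and $C\mu/h$.

*Ramps.* Let $\phi(y)=\Gamma(\|y\|/R-1)$ and $\omega(t)=\Gamma(3t-1)$. Put
$$U_j=\omega(s/P-j+1)\,\phi(y_j)+\omega(s/P-j-1)\,(1-\phi(y_j)).$$
Then $U_j=\phi(y_j)$ for $j-\frac13\le s/P\le j+\frac43$. Near any point, at most three of the $U_j$ are nonconstant. Their derivatives of order $r\in\{1,2,3\}$ have norm at most $C/R^r$.

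Finally, define
$$F=e^u,\qquad u=-A(s)-\delta^2z+\sum_{j=0}^K(V_j+6U_j).$$
Then $F(0)=1$ and $F>0$.

**Step 2) Verifying smoothness.** We have $\|\nabla u\|\le C$. There are two regions.

- If $\operatorname{dist}(s,P\mathbb Z)\le P/3$, then $\partial_sU_j=0$ for all $j$. Thus $|\partial_su|\ge A'/2$, while $\|\nabla^2u\|\le CA'$ and $\|\nabla^3u\|\le C(\mu/h)A'$.
- Otherwise, $\|\nabla^2u\|$ and $\|\nabla^3u\|$ are at most $Ce^{-P/3}+C/R^2\le C\delta^2=C|\partial_zu|$.

By the chain rule, there is an absolute constant $C_0$ such that, everywhere,
$$\|\nabla^2F\|\le C_0\|\nabla F\|,\qquad\|\nabla^3F\|\le C_0(\mu/h)\|\nabla F\|.\tag{6}$$

**Step 3) Setting up the induction.** Let $s_k$ be the first coordinate of $x_k$. Superscripts $s$ and $j$ denote the components of a vector along $s$ and $y_j$. Let $k_j$ be the first index $k$ with $s_{k+1}>jP$, so that $k_0=0$. Put $F_j=F(x_{k_j})$.

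*Stage $j$* consists of the steps $k_j\le k<k_{j+1}$. Those with $s_k\le jP+1$ are its *ripple steps*. Write $Z_k=Z_k'+Z_k''$, where $Z_k''$ is the $y_j$-component of $Z_k$ on ripple steps of stage $j$, and zero on other steps. Both parts are martingale differences.

A stage *fails* when a partial sum of its $Z'_k$ first exceeds $\delta F_j/Q^3$ in norm. Steps 4–7 concern the trajectory up to the first failure, including the step at which it occurs.

Call block $i$ *fresh* if $y_i=m^i=0$. Call it *finished* if $s>iP+1$ and some unit vector $v$ satisfies $\langle y_i,v\rangle\ge2R$ and $\langle m^i,v\rangle\le0$. We prove the following by induction.

- **(a)** At time $k_j$, blocks $i<j$ are finished, blocks $i\ge j$ are fresh, and $F_i\ge6F_{i-1}$ for $1\le i\le j$.
- **(b)** Before each step of stage $j$, $|e_k^s|\le4\delta F_j/Q^3$ and $\|e_k\|\le Q\delta F_j$.
- **(c)** The coordinate $s$ increases, and $e^{-8}F_j\le F\le e^8F_j$ on the segments of stage $j$.

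During stage $j$, the gradient and the Hessian rows vanish in every finished block and every fresh block $i>j$. The momentum in such a block is only multiplied by $1-\alpha$, so the block keeps its status. Consequently, on the segments of the stage, $u$ agrees to all orders with
$$6j-A(s)-\delta^2z+V_j+6\phi(y_j).\tag{7}$$

**Step 4) Bounding the progress in $s$.** By (7), $\partial_su\le-A'/2$, and the other components of $\nabla u$ have norm at most $C\delta/Q$. Since $A'\ge\delta/Q^2$, properties (b) and (c) give $-m_k^s\ge cA'(s_k)F_j$. The other components of $m_k$ have norm at most $2Q\delta F_j$. Hence
$$s_{k+1}-s_k\ge ch/Q^3\ \text{ on all steps},\qquad s_{k+1}-s_k\ge h/2\ \text{ on ripple steps}.\tag{8}$$

A stage therefore has at most $T=CQ^3P/h$ steps, and at most $3/h$ ripple steps. During a stage, $\delta^2z$ changes by at most $\delta^2hT=CQ^5\delta$, which tends to zero with $h$. Together with (7), this propagates (c). Since $|A''|\le A'$, (8) also gives
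$$\sum_{k\in\text{stage }j}hA'(s_k)\le CQ^3\sum_{k\in\text{stage }j}\big(A(s_{k+1})-A(s_k)\big)\le CQ^3.\tag{9}$$

**Step 5) Bounding the errors.** On ripple steps, $\|y_j\|\le3<R$, so $\phi$ vanishes near the segment. The $i$-th summand of $V_j$ lives on an $s$-interval of length $3\ell<h/2$. By (8), at most two consecutive steps meet this interval.

Before the first of these steps, $y_{j,i}$ and its momentum coordinate are zero. So $y_{j,i}=0$ throughout that step. Afterwards, the momentum coordinate is at most $ChF_j$ in absolute value. If there is a second step, it has $\|m_k\|\ge cF_j$, so $|y_{j,i}|\le Ch^2$ throughout it.

Now use $\nabla^2F=F(\nabla^2u+\nabla u\nabla u^\top)$. For $x$ on a ripple step, the components of $\nabla^2F(x)d_k$ are
$$
\begin{aligned}
s&:\quad F(x)\big[(A'(s)^2-A''(s))\,d_k^s+O(h^2)\big],\\
z&:\quad F(x)\,O(h^2),\\
y_{j,i}&:\quad\mu F(x)\big[\chi'\big(\tfrac{s-jP}\ell-i\big)\,d_k^s+O(h^2)\big].
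\end{aligned}\tag{10}
$$
The last component is exactly zero unless summand $i$ is active at $x$. The first two components vary by $O(h^2F_j)$ along the step, so $\|Z'_k\|\le Ch^2F_j$.

Each of the $N$ coordinates of $y_j$ appears in at most two of the $Z''_k$, with size at most $C\mu hF_j$. Hence every combination of the $Z_k''$ of this stage with weights in $[0,1]$ has norm at most $C\mu h\sqrt NF_j\le C\delta F_j$.

On the other steps, $V_j=0$, and (7) gives $\|\nabla^3F\|\le C(A'+1/R)F_j\le CQA'F_j$. Thus $\|Z'_k\|\le CQh^2A'(s_k)F_j$ on every step. By (9), summing over the stage,
$$\sum_k\|Z_k'\|\le CQ^4hF_j,\qquad\sum_k\|Z_k'\|^2\le CQ^5h^3F_j^2.\tag{11}$$

By Abel summation, a geometrically discounted sum has norm at most twice the largest norm of a partial sum. Also, $\sum_{i\le j}F_i\le2F_j$ by (a). So, as long as no failure has occurred,
$$|e_k^s|\le4\delta F_j/Q^3,\qquad\|e_k\|\le C\delta F_j.\tag{12}$$
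This propagates (b) when $Q\ge C$.

**Step 6) Showing that the ripples leave a large momentum.** Let $k'$ be the index following the last ripple step. For a ripple step $t$, put $p_t=(\hat x_t^s-jP)/\ell$. Let $\psi(r)=\frac12\Gamma'(r/2)$, which is positive on $(0,2)$ and zero elsewhere. Then $\chi'(r)=\psi(r)-\psi(r-1)$.

By (1) and (10), the $i$-th coordinate of $m_{k'}^j$ equals $q_i-q_{i+1}+r_i$, where
$$q_i=\sum_tw_t\psi(p_t-i),\qquad w_t=(1-\alpha)^{k'-t}\mu F(\hat x_t)d^s_t\ge c\mu hF_j.$$
The remainder collects the $O(h^2)$ terms in (10) and the gradient terms in (1). Since $\alpha\le h$, each step contributes at most $C\mu h^2F_j$ to its norm. Hence $\|r\|\le C\mu hF_j=C\sqrt h\,\delta F_j$.

At least $1/(2h)$ of the $p_t$ lie in $[2,N-4]$, and $p_{t+2}-p_t\ge10$ by (8). For such a $p_t$, choose an integer $i$ with $p_t-i\in[\frac12,\frac32]$. Then $q_i\ge c\mu hF_j$.

The interval $(i,i+6)$ contains at most two sample points, and each makes at most two of the $q$'s nonzero. So one of $q_{i+1},\dots,q_{i+4}$ vanishes, and
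$$\sum_{l=i}^{i+3}(q_l-q_{l+1})^2\ge c(\mu hF_j)^2.$$
Taking every second $t$ gives at least $1/(4h)$ disjoint sets of indices. Therefore
$$\|m^j_{k'}\|\ge c\delta F_j.\tag{13}$$

**Step 7) Climbing the ramp.** At $x_{k'}$, the gradient in block $j$ is zero, so $e^j_{k'}=m^j_{k'}$. Let $v=-m^j_{k'}/\|m^j_{k'}\|$. Consider the next $\lfloor P/(2h)\rfloor$ steps. They belong to stage $j$, and $(1-\alpha)^{k-k'}\ge1/2$ on them because $\alpha\le h/P$. By (13), the absence of failure, and the gradient bound in Step 4,
$$\langle m_k^j,v\rangle\le\big(-c+4/Q^3+C/Q\big)\delta F_j\le-\tfrac c2\,\delta F_j.$$
Thus $\langle y_j,v\rangle$ increases on each of these steps.

By (12), $\|m_k\|\le C(A'(s_k)+\delta)F_j$. The inequality $A'(s_k)>\delta$ requires $\operatorname{dist}(s_k,P\mathbb Z)\le C\log(1/\delta)$. By (8), it holds on at most $CQ^3\log(1/\delta)/h\le P/(8h)$ steps. Hence, on at least $P/(4h)$ steps, $\langle y_j,v\rangle$ increases by at least $ch$.

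It therefore reaches $cP-3=cQR-3\ge2R$, and block $j$ becomes finished. By (7),
$$\log(F_{j+1}/F_j)=6-(1+\pi)+o(1)\qquad\text{as }h\to0.$$
Since $5-\pi>\log6$, we obtain $F_{j+1}\ge6F_j$. This propagates (a) and completes the induction.

**Step 8) Deriving the bound.** Apply Doob's inequality and (11) to the partial sums of $Z'_k$, stopped at failure. Conditionally on its start, a stage fails with probability at most
$$\frac{CQ^5h^3}{\delta^2/Q^6}=\frac{CQ^{11}h^2}{\mu^2}\le\frac C{Q^3}\le\frac12.$$
If $\mu=1$, the first bound in (11) is below $\delta F_j/Q^3$. In that case no stage fails, whatever the $b_k$ are.

Fix $k\le K$. If step $k$ lies in stage $j$ and stages $0,\dots,j$ do not fail, then $j\ge k/T-1$ and
$$\|\nabla F(x_k)\|\ge\frac{cF_j}P\ge\frac cP\,2^j\,3^{k/T-1}.\tag{14}$$
The sequence $X_j=2^{j+1}\mathbf 1\{\text{stages }0,\dots,j\text{ do not fail}\}$ is a submartingale with $\mathrm EX_0\ge1$. Stop it at the first stage that fails or contains step $k$. This stopping time is at most $k$, so optional stopping and (14) give
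$$\mathrm E\|\nabla F(x_k)\|\ge\frac cP\,3^{k/T}.$$
For $\mu=1$, this holds on every path.

Finally, choose $h=c_0a$ and $\mu=\kappa/a$, where $c_0=\min\{h_0,1/C_0,Q^{-7}\}$. The assumptions $M_1\ge L_1^2$ and $a\le1$ give $\mu\ge a\ge Q^7h$. We have $C_0h/\eta\le L_1$ and $C_0\mu h/\eta^2\le M_1$. Integrating (6) along segments shows that $f(x)=\Delta F(hx/\eta)$ satisfies Assumptions 2–4 with $L_0=M_0=0$. Both $h/P$ and $1/T$ are constant multiples of $\kappa\sqrt a$, which proves the claim. ∎

### D.2 Variant 2

**Step 1) Prescribing a trajectory.** Take $h=1$ and $\gamma=\pi/n$, where $n=\lceil C_2/\kappa\rceil$ and $C_2$ is a large absolute constant. Assume $\alpha\le\gamma$. On $\mathbb R^2$, let $F_0(x)=\exp(-\gamma x^{(1)})$. Define
$$d_k=(\cos\varphi_k,\sin\varphi_k),\qquad\varphi_k=\min\{k\gamma,\pi\},\qquad x_k=\sum_{t<k}d_t.$$
This path follows a regular $2n$-gon until its direction is reversed, and then continues along a ray. Its vertices are at mutual distance at least $1$, and $x_k^{(1)}\le2n-k$. Hence
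$$g_k:=\|\nabla F_0(x_k)\|\ge\gamma e^{\gamma k-2\pi}.$$

Set $m_k=-g_kd_k$, so that $m_0=\nabla F_0(0)$. The vectors
$$w_k=\frac{m_{k+1}-\alpha\nabla F_0(x_{k+1})}{1-\alpha}-m_k$$
have norm at most $C\gamma g_{k+1}$. The symmetric matrices $B_{k+1}=w_kd_k^\top+d_kw_k^\top-\langle w_k,d_k\rangle d_kd_k^\top$ satisfy $B_{k+1}d_k=w_k$ and $\|B_{k+1}\|\le C\gamma g_{k+1}$.

**Step 2) Realizing the trajectory.** Let $\Psi$ be a smooth function that equals $1$ near zero and is supported in the ball of radius $1/3$. Put
$$F(x)=F_0(x)+\frac12\sum_{k\ge1}\Psi(x-x_k)\big\langle(B_k-\nabla^2F_0(x_k))(x-x_k),\,x-x_k\big\rangle.$$
For $k\ge1$, we have $\nabla F(x_k)=\nabla F_0(x_k)$ and $\nabla^2F(x_k)=B_k$. Thus Variant 2 generates exactly the prescribed $x_k$ and $m_k$.

The added term and its first three derivatives are at most $C\gamma^2F_0$ in norm. For large $C_2$, it follows that $F>0$, $\|\nabla F\|\ge\gamma F_0/2$, and
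$$\|\nabla^2F\|,\ \|\nabla^3F\|\le C\gamma\|\nabla F\|\le\kappa\|\nabla F\|.$$
So $f(x)=\Delta F(x/\eta)$ satisfies Assumptions 2–4 with $L_0=M_0=0$. Since $\gamma\ge c\kappa$, the bound on $g_k$ proves the claim. ∎

## E Proof of Theorem 3

**Step 1) Constructing a long slope.** Define $\Phi$ by $\Phi(-\infty)=0$ and $\Phi'(t)=\exp((t+1)\Gamma(-t-1))$. Then $|\Phi''|\le C\Phi'$, and $\Phi'=1$ on $[-1,\infty)$. Put
$$r=\frac\Delta{3\epsilon\Phi(0)},\qquad f(x)=3\epsilon r\,\Phi(x/r),\qquad x_0=0.$$
This function has gap $\Delta$ and slope $3\epsilon$ on $[-r,\infty)$. It satisfies Assumption 3 with $L_0=0$, because the hypotheses make $\epsilon/(\Delta L_1)$ small.

Let $a_*=C_*(\epsilon/\sigma_g)^{4/3}$, where $c_1C_*^{3/2}=192^2$. By decreasing the constant in the theorem, we can make $\Delta L_1\sqrt{a_*}/\epsilon$ exceed any given absolute constant.

**Step 2) The case $a\le a_*$.** On this $f$, the iterates stay in $[-r,\infty)$ for all $k\le r/\eta$. We have $r/\eta\ge c\Delta L_1/(\epsilon a_*)$, which is the required bound.

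**Step 3) The case $a>a_*$ and $\alpha\le c_1a^{3/2}$.** Use the instance of Theorem 2 with $M_1=\infty$. Every iterate up to the required horizon has gradient norm at least $c_1\Delta L_1\sqrt{a_*}>2\epsilon$.

**Step 4) The case $a>a_*$ and $\alpha>c_1a^{3/2}$.** We use skewed noise, as in the standard counterexample for normalized SGD (see Cutkosky and Mehta, 2020). Let $q=\alpha/256$ and $\nu=\sigma_g\sqrt q$. The choice of $C_*$ gives $\nu\ge12\epsilon$. With $\xi\sim\mathrm{Bernoulli}(q)$ and $f$ from Step 1, set
$$f_\xi(x)=f(x)+\nu(\xi/q-1)x.$$
Assumption 1 holds with $\sigma_H=0$. While the iterates stay in $[-r,\infty)$,
$$m_k=3\epsilon-\nu\big(1-(1-\alpha)^k\big)+\nu S_k,\qquad S_k=256\sum_{t=1}^k(1-\alpha)^{k-t}\xi_t.$$
For $k\ge1/\alpha$, step $k$ therefore moves right unless $S_k>1/4$. Moreover,
$$\sum_{k\le n}\mathbf 1\{S_k>\tfrac14\}\le2\sum_{k\le n}\sqrt{S_k}\le32\sum_{t\le k\le n}(1-\alpha)^{(k-t)/2}\xi_t\le\frac{64}\alpha\sum_{t\le n}\xi_t.$$

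The averages $\frac1n\sum_{t\le n}\xi_t$ form a reverse martingale with mean $q$. By Doob's inequality, with probability at least $1/2$ they are all at most $2q$. On this event, at most $1/\alpha+1+n/2$ of the first $n$ steps fail to move right. Hence, for all $n$,
$$x_n\ge-\frac{4\eta}\alpha\ge-\frac4{c_1L_1\sqrt{a_*}}\ge-r.$$
The gradient then equals $3\epsilon$ at every iterate. ∎

## F Proof of Theorem 4

**Step 1) Bounding the error.** Put $L=L_0+L_1\epsilon$. The parameter choice gives $\rho\eta L_1\le\gamma\sqrt\alpha$, so Lemma 1 applies. By (3) and $G_k\le\|m_k\|_\star+\|e_k\|_\star$,
$$\eta_k(L_0+L_1G_k)\le\eta(L+L_1\|e_k\|_\star).\tag{15}$$
Let $v_k=\bar\rho^2\,\mathrm E\|e_k\|_2^2$, so that $\mathrm E\|e_k\|_\star^2\le v_k$. The three new terms in (4) are conditionally centered. Hence Lemma 1(2) and (15) give
$$
\begin{aligned}
v_{k+1}&\le(1-\alpha)v_k+54\rho^2\eta^2(L^2+L_1^2v_k)+3\bar\rho^2\sigma_H^2\eta^2/\underline\theta^2+3\alpha^2\bar\rho^2\sigma_g^2\\
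&\le(1-\alpha/2)v_k+57\gamma^2\epsilon^2\alpha.
\end{aligned}
$$
Since $v_0\le\gamma^2\epsilon^2$, we obtain $v_k\le114\gamma^2\epsilon^2$. Thus $\mathrm E\|e_k\|_\star\le11\gamma\epsilon$ for all $k$.

**Step 2) Deriving the convergence bound.** We have
$$\eta_k\|m_k\|_\star=\eta\min\{\|m_k\|_\star,\epsilon\}\ge\eta\min\{G_k,\epsilon\}-\eta\|e_k\|_\star.$$
By Lemma 1(3) and (15),
$$f(x_{k+1})\le f(x_k)-\eta\min\{G_k,\epsilon\}+3\eta\|e_k\|_\star+\eta^2L.$$
Summing and using $\eta L\le\gamma\epsilon$ gives
$$\frac1K\sum_{k<K}\mathrm E\min\{G_k,\epsilon\}\le\frac\Delta{\eta K}+34\gamma\epsilon\le\frac\epsilon4.$$
By Markov's inequality, a uniformly drawn iterate has $G_k\ge\epsilon$ with probability at most $1/4$. ∎
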